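# On the Intersection of Convex Hulls of Indicator Constraints: Exactness and Worst-Case Strength

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bonami, Lodi, Tramontani and Wiese proved that two complementary indicator constraints over boxes can be convexified separately if their functions have opposite monotonicity in every variable. We replace this sufficient condition by a necessary and sufficient one. It holds for any number of mutually exclusive terms, each an arbitrary compact convex subset of a box. For two linear constraints, deciding whether it holds is coNP-complete.

We then determine the worst-case loss when the condition fails. If at most $\Delta$ terms compete for the same bound of a variable, separate convexification closes at least $1/\Delta$ of the gap between the box relaxation and the convex hull. If terms are convexified in groups, the corresponding constant is the value of an explicit linear program. Both constants are attained. A sharp bound also holds under arbitrary logical relations among the indicators, for isotone constraints on a common box whose monotonicities agree whenever they can be active together.

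## 1. Introduction

Many mixed-integer models require one of several convex constraints to hold, with binary variables recording the choice. We consider the system

$$
[z_j=1]\implies[x\in S_j]\quad\forall\, j\in\mathcal J,\qquad \sum_{j\in\mathcal J}z_j=1,\qquad z\in\{0,1\}^{\mathcal J}. \tag{$P$}
$$

Here $\mathcal J=\{1,\dots,k\}$ with $k\ge2$, and each $S_j$ is a non-empty compact convex subset of a box $B_j=[\ell^j,u^j]\subset\mathbb R^n$.

Disjunctive programming [1,3] describes the convex hull of $(P)$ with one copy of $x$ per term. A cheaper approach keeps one constraint at a time, relaxes the other terms to their boxes, and intersects the $k$ resulting hulls. For isotone constraints, that is, constraints monotone in each variable, these hulls are explicit in the original variables [6]. The main theorem of Bonami, Lodi, Tramontani and Wiese [2] says that nothing is lost when $k=2$ and the two functions have opposite monotonicity. Vielma [12] extended this to more terms and more general sets. We determine exactly when nothing is lost, and how much can be lost otherwise.

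**Paper Contribution.**

- Theorem 2 characterizes the instances of $(P)$ for which the intersection equals the convex hull: at no corner of the boxes may two terms be *blocked* in the same coordinate. No monotonicity is assumed. Sufficiency is essentially contained in the tools of [12], and the new part is necessity for every single instance. Corollaries 1 and 2 make the condition explicit for strictly isotone functions and show that it is coNP-complete to test for linear ones.
- Theorem 3 gives the exact worst-case fraction of the gap closed by any family of partial hulls, for any pattern of competition among the terms. Suppose that at most $\Delta$ terms are blocked in any one coordinate at any one corner, and that all groups of $r$ terms are convexified. Then this fraction is the reciprocal of
$$
\frac kr\left(1-\binom{k-\Delta}{r}\Big/\binom kr\right).
$$
- Theorem 4 replaces $\sum_j z_j=1$ by an arbitrary logical relation and again gives the best constant. It assumes isotone constraints on a common box, and that constraints which can be active together never have opposite monotonicity in a variable.

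All results concern one system of indicator constraints, without side constraints.

**Paper Organization.** Section 2 defines the relaxations and reviews earlier work. Section 3 treats exactness, Section 4 worst-case strength, and Section 5 general logical relations. Section 6 lists what remains open.

## 2. Disjunctive hulls and their relaxations

### 2.1. The relaxations

Let $N=\{1,\dots,n\}$ and $\Lambda=\{z\in\mathbb R^{\mathcal J}_+\mid\sum_j z_j=1\}$. Inequalities between vectors are componentwise. For $T\subseteq\mathcal J$, let $Q_T$ be the convex hull of $(P)$ after $S_j$ has been replaced by $B_j$ for all $j\notin T$. Its slice at $z\in\Lambda$ is the compact convex set

$$
Q_T(z):=\{x\mid (x,z)\in Q_T\}=\sum_{j\in T}z_jS_j+\sum_{j\notin T}z_jB_j. \tag{1}
$$

Slices of other sets are denoted in the same way. The convex hull of $(P)$ is $Q:=Q_{\mathcal J}$, and $Q_\emptyset$ is the *box relaxation*. The intersection of the individual hulls is

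$$
R:=\bigcap_{j\in\mathcal J}Q_{\{j\}},\qquad\text{so that}\qquad Q\subseteq R\subseteq Q_\emptyset .
$$

Suppose that $S_j=\{x\in B_j\mid g_j(x)\le0\}$ with $g_j$ continuous, convex and isotone. We record its monotonicity by signs $\sigma_{ji}$: the function is non-decreasing in $x_i$ if $\sigma_{ji}=1$, non-increasing if $\sigma_{ji}=-1$, and independent of $x_i$ if $\sigma_{ji}=0$. In this case $R$ consists of the points $(x,z)\in Q_\emptyset$ with $g_j(\xi^j)\le0$ whenever $z_j>0$, where

$$
\xi^j_i=\begin{cases}\max\Big\{\ell^j_i,\ \big(x_i-\sum_{m\ne j}z_mu^m_i\big)/z_j\Big\}&\text{if }\sigma_{ji}\ge0,\\[4pt] \min\Big\{u^j_i,\ \big(x_i-\sum_{m\ne j}z_m\ell^m_i\big)/z_j\Big\}&\text{if }\sigma_{ji}=-1.\end{cases} \tag{2}
$$

Indeed, the points $\xi\in B_j$ with $x-z_j\xi\in\sum_{m\neq j}z_mB_m$ form a non-empty box, on which $g_j$ is minimized at $\xi^j$. This is the argument of Hijazi et al. [6].

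### 2.2. Earlier results

In this notation, the result we improve is Theorem 4 of [2].

**Theorem 1 ([2]).** *Let $k=2$ and let $g_1,g_2$ be isotone. If in every variable one of them is non-decreasing and the other non-increasing, then $Q=R$.*

A one-dimensional example in [2] shows that the hypothesis cannot simply be dropped. For a three-term variant, only an inclusion is obtained there [2, Corollary 3].

The closest later work is by Vielma [12]. He convexifies several terms whose monotone constraints act on disjoint sets of coordinates (his Proposition 3), and combines such descriptions over classes of directions, for instance orthants (his Proposition 5). We use the same orthant decomposition. He also gives general necessary and sufficient conditions for this technique, based on the boundary structure of the hull. Our condition is specific to boxes, and is a disjointness test on index sets that are computed for each term separately.

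Qu and Lee [9] show that lifting the facets of polyhedral terms gives the hull in dimension at most two, but not in general. For generalized cross polytopes, they describe the hull and measure experimentally the gap left by pairwise inequalities [10].

Three ideas from other settings should be credited. Theorem 2 has a discrete analogue: the product of two monomial ideals equals their intersection exactly when they involve disjoint sets of variables [11]. Dey, Molinaro and Wang [4] bound the strength of sparse cuts for packing and covering programs by parameters of an interaction graph, and Theorems 3 and 4 are results of that kind. Finally, averaging local solutions, and the factor $\Delta$ for the most local rule, are familiar from distributed linear programming [5,8].

## 3. Intersecting individual hulls: exactness

### 3.1. Blocked coordinates

A *corner* is a vector $t\in\{-1,1\}^n$. It selects the vertex $v^j(t)$ of $B_j$ whose $i$-th entry is $u^j_i$ if $t_i=1$ and $\ell^j_i$ otherwise. The *slack* of $x\in B_j$ at $t$ is the vector $y\ge0$ with $y_i=t_i(v^j_i(t)-x_i)$. Let $Y_j(t)$ be the set of slacks of the points of $S_j$. It is compact and convex. For $p\ge0$, put

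$$
\varphi_j(p):=\min\{p^{T}y\mid y\in Y_j(t)\}.
$$

The corner will always be clear from the context.

**Definition 1.** *Coordinate $i$ is* free *for term $j$ at $t$ if for every $y\in Y_j(t)$ there is $y'\in Y_j(t)$ with $y'\le y$ and $y'_i=0$. Otherwise term $j$ is* blocked *in coordinate $i$ at $t$. We write $E_j(t)$ for the set of blocked coordinates.*

Thus $i$ is free if $x_i$ can always be brought to its bound within $S_j$, without moving any coordinate away from the corner. In the isotone case,

$$
E_j(t)\subseteq\{i\mid\sigma_{ji}=t_i\}, \tag{3}
$$

because for any other $i$, moving $x_i$ to $v^j_i(t)$ does not increase $g_j$.

**Lemma 1.** *Fix $j$ and $t$.*

*(i) For every $y\in Y_j(t)$ there is $y'\in Y_j(t)$ with $y'\le y$ that vanishes outside $E_j(t)$.*

*(ii) $E_j(t)=\emptyset$ if and only if $v^j(t)\in S_j$.*

*(iii) $i\in E_j(t)$ if and only if, for some $p>0$, some minimizer of $p^Ty$ over $Y_j(t)$ has $y_i>0$.*

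*Proof.* For (i), apply Definition 1 to the free coordinates one after the other. Entries that have become zero stay zero. If $E_j(t)=\emptyset$, then (i) gives $0\in Y_j(t)$. Conversely, if $0\in Y_j(t)$, every coordinate is free. This proves (ii).

For (iii), suppose first that $i$ is free. A point $y$ with $y_i>0$ is then strictly improved by $y'$ for every $p>0$, so it is not a minimizer.

Now let $i$ be blocked, take $y\in Y_j(t)$ for which no $y'$ exists, and let $\hat y$ be $y$ with its $i$-th entry set to zero. Then $\hat y$ lies outside the closed convex set $Y_j(t)+\mathbb R^n_+$. Separation gives $p\ge0$ with $p^T\hat y<\varphi_j(p)$, and by continuity we may take $p>0$. Obtain $p'$ from $p$ by replacing $p_i$ with some $\delta>0$ such that $p^T\hat y+\delta y_i<\varphi_j(p)$. Then $\varphi_j(p')\le p'^Ty<\varphi_j(p)$. A minimizer $y^*$ for $p'$ with $y_i^*=0$ would satisfy $p^Ty^*=\varphi_j(p')<\varphi_j(p)$, which is impossible. Hence $y^*_i>0$. □

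We will compare slices through linear objectives. Given $c\in\mathbb R^n$, choose a corner $t$ with $t_ic_i\ge0$ for all $i$, and put $p_i=|c_i|$. For $z\in\Lambda$, let $v=\sum_jz_jv^j(t)$. For $x\in Q_\emptyset(z)$, let $w_i=t_i(v_i-x_i)$. If $x=\sum_jz_jx^j$, where $x^j\in B_j$ has slack $y^j$, then

$$
w=\sum_jz_jy^j,\qquad c^Tx=c^Tv-p^Tw. \tag{4}
$$

Consequently,

$$
\max_{x\in Q_\emptyset(z)}c^Tx=c^Tv,\qquad \max_{x\in Q(z)}c^Tx=c^Tv-\sum_jz_j\varphi_j(p). \tag{5}
$$

### 3.2. The characterization

**Theorem 2.** *Let $S_j\subseteq B_j$, $j\in\mathcal J$, be non-empty compact convex sets. The following are equivalent.*

*(a) $Q=R$.*

*(b) $Q(z)=R(z)$ for some $z\in\Lambda$ with $z>0$.*

*(c) At every corner $t$, the sets $E_1(t),\dots,E_k(t)$ are pairwise disjoint.*

*Proof.* Clearly (a) implies (b).

*(c) implies (a).* Let $(x,z)\in R$ and $c\in\mathbb R^n$, with $t,p,w$ as above. Since $x\in Q_{\{j\}}(z)$, equations (1) and (4) give $y^j\in Y_j(t)$ with $z_jy^j\le w$. By Lemma 1(i), we may assume that $y^j$ vanishes outside $E_j(t)$. The supports of the $y^j$ are then disjoint, so $\sum_jz_jy^j\le w$. Hence $\sum_jz_j\varphi_j(p)\le p^Tw$. By (4) and (5), $c^Tx$ is at most the maximum of the same objective over $Q(z)$. As $c$ is arbitrary, $x\in Q(z)$.

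*(b) implies (c).* Fix $z$ as in (b) and a corner $t$. We first prove the following claim.

$(*)$ For every $p>0$, minimizers of $p^Ty$ over $Y_j(t)$ and over $Y_{j'}(t)$, where $j\ne j'$, have disjoint supports.

Suppose that minimizers $y^j,y^{j'}$ are both positive in coordinate $i$. Choose minimizers $y^m$ for the remaining terms, and for every $m\in\mathcal J$ let $x^m\in S_m$ be the point with slack $y^m$. Then $x=\sum_mz_mx^m$ maximizes the objective $c=(t_1p_1,\dots,t_np_n)$ over $Q(z)$. Put

$$
\varepsilon=\min\{z_jy^j_i,\ z_{j'}y^{j'}_i\}>0,\qquad x'=x+\varepsilon t_ie_i .
$$

Given $m\in\mathcal J$, pick $h\in\{j,j'\}\setminus\{m\}$. The point $x^h+(\varepsilon/z_h)t_ie_i$ lies in $B_h$. Using it in place of $x^h$ shows that $x'\in Q_{\{m\}}(z)$. Thus $x'\in R(z)$. But $c^Tx'>c^Tx$, so $x'\notin Q(z)$, contrary to (b). This proves $(*)$.

The claim compares two terms under the same objective, whereas (c) requires a comparison under different objectives. Let $i\in E_j(t)$ and $j'\ne j$. By Lemma 1(iii), there are $p>0$ and a minimizer $y$ of $p$ over $Y_j(t)$ whose support $I$ contains $i$. Let $q>0$ be arbitrary, and let $y'$ be any minimizer of $q$ over $Y_{j'}(t)$. Choose $\eta>0$ with $\eta p<q$, and define $\tilde q$ to equal $\eta p$ on $I$ and $q$ outside $I$. For all $y''\in Y_j(t)$,

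$$
\tilde q^Ty''\ge\eta\,p^Ty''\ge\eta\,p^Ty=\tilde q^Ty .
$$

So $y$ also minimizes $\tilde q$ over $Y_j(t)$. By $(*)$, a minimizer $\tilde y$ of $\tilde q$ over $Y_{j'}(t)$ vanishes on $I$. Therefore

$$
q^Ty'\le q^T\tilde y=\tilde q^T\tilde y\le\tilde q^Ty'.
$$

Since $q-\tilde q$ is positive on $I$ and zero elsewhere, $y'$ vanishes on $I$. In particular $y'_i=0$. As $q$ and $y'$ were arbitrary, Lemma 1(iii) gives $i\notin E_{j'}(t)$. □

By (3), Theorem 1 is a special case.

**Observation 1.** Condition (c) involves two terms at a time. Hence $Q=R$ holds for $(P)$ if and only if it holds for each of its two-term subdisjunctions.

**Observation 2.** Consider the "almost complementary" disjunction of [2, Section 4.2], in which one term is a box and the other two are isotone. If the two functions have opposite monotonicity, then (c) holds and (2) describes the convex hull; this case can also be derived from [12]. If the three boxes coincide, the relaxation in [2, Corollary 3] is $R$, so the inclusion stated there is an equality precisely when (c) holds.

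### 3.3. Strictly isotone and linear constraints

Call $g_j$ *strictly isotone* if it is isotone, and strictly monotone in $x_i$ on $B_j$ whenever $\sigma_{ji}\ne0$. Affine functions are strictly isotone, with $\sigma_{ji}$ the sign of the coefficient of $x_i$.

**Corollary 1.** *Let all boxes be full-dimensional, and let all $g_j$ be continuous, convex and strictly isotone. Then $Q=R$ if and only if every pair $j\ne m$ satisfies at least one of the following conditions.*

*(i) $\sigma_{ji}\sigma_{mi}\le0$ for all $i\in N$.*

*(ii) There is no corner $t$ with both $g_j(v^j(t))>0$ and $g_m(v^m(t))>0$.*

*Proof.* By Lemma 1(ii), $E_j(t)=\emptyset$ if $g_j(v^j(t))\le0$. We show that otherwise $E_j(t)$ equals $I:=\{i\mid\sigma_{ji}=t_i\}$.

For $\theta\in[0,1]$, let $x(\theta)\in B_j$ have slack $\theta(u^j_i-\ell^j_i)$ for $i\in I$ and slack zero elsewhere. Then $g_j(x(0))>0$. Also $g_j(x(1))\le0$, because $x(1)$ minimizes $g_j$ over $B_j$. Hence $g_j(x(\theta))=0$ for some $\theta>0$. By strict monotonicity, any other point of $B_j$ whose slack is at most that of $x(\theta)$ violates the constraint. So $I\subseteq E_j(t)$, and (3) gives equality.

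It follows that (i) and (ii) each make $E_j(t)$ and $E_m(t)$ disjoint for all $t$. If both fail, take $i$ with $\sigma_{ji}=\sigma_{mi}\ne0$ and a corner $t$ violating (ii). Resetting $t_i$ to $\sigma_{ji}$ decreases neither $g_j(v^j(t))$ nor $g_m(v^m(t))$. At the resulting corner both terms are blocked in coordinate $i$. Theorem 2 completes the proof. □

Condition (i) is the hypothesis of Theorem 1. For these functions, (ii) is therefore the only other way in which its conclusion can hold.

**Example 1.** On $[0,1]^2$, let $g_1=x_1-x_2$ and $g_2=x_1+x_2-1$. Both increase in $x_1$, so Theorem 1 does not apply. The first constraint cuts off only the vertex $(1,0)$ and the second only $(1,1)$. Hence $Q=R$.

**Corollary 2.** *Deciding whether $Q=R$ is coNP-complete for $k=2$, $B_1=B_2=[0,1]^n$ and affine $g_1,g_2$ with integer coefficients.*

*Proof.* By Corollary 1, an index and a vertex certify that $Q\ne R$. For hardness we reduce from PARTITION [7]: given positive integers $a_1,\dots,a_{n-1}$ with sum $2b$, where $b$ is an integer, decide whether some subset has sum $b$. Write $s(x)=\sum_{i<n}a_ix_i-b$, and let

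$$
g_1(x)=x_n+2s(x),\qquad g_2(x)=x_n-2s(x).
$$

Both terms are non-empty, and condition (i) fails at $i=n$. A vertex violates both constraints if and only if $x_n>2|s(x)|$, that is, $x_n=1$ and $s(x)=0$. So $Q\ne R$ exactly when the required subset exists. □

## 4. Intersecting partial hulls: worst-case strength

When $Q\ne R$, one may convexify several terms together. For a family $\mathcal T$ of subsets of $\mathcal J$ with union $\mathcal J$, let

$$
R_{\mathcal T}:=\bigcap_{T\in\mathcal T}Q_T .
$$

The family of singletons gives $R$.

### 4.1. Arbitrary groups of terms

Let $A_i(t)=\{j\mid i\in E_j(t)\}$ be the set of terms that compete for coordinate $i$ at corner $t$.

**Definition 2.** *A* pattern *is a family $\mathcal H$ of non-empty subsets of $\mathcal J$ with union $\mathcal J$. System $(P)$* conforms *to $\mathcal H$ at $t$ if every $A_i(t)$ is contained in a member of $\mathcal H$. We define*

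$$
\rho(\mathcal T,\mathcal H):=\min_\lambda\ \max_{A\in\mathcal H}\ \sum_{T\in\mathcal T}\ \max_{j\in A\cap T}\lambda_{jT}. \tag{6}
$$

*The minimum is over $\lambda_{jT}\ge0$, $j\in T\in\mathcal T$, with $\sum_{T\ni j}\lambda_{jT}=1$ for every $j$. An empty maximum is zero.*

Note that $\rho(\mathcal T,\mathcal H)\ge1$. In the isotone case, (3) shows that a valid pattern can be read off from the signs. For a given linear objective in $(x,z)$, we write $\omega(X)$ for its maximum over a set $X$.

**Theorem 3.** *(i) Let $S_j\subseteq B_j$ be non-empty compact convex sets. Suppose that at each corner $t$, system $(P)$ conforms to a pattern $\mathcal H_t$, and let $\rho=\max_t\rho(\mathcal T,\mathcal H_t)$. Then*

$$
R_{\mathcal T}(z)\subseteq\frac1\rho\,Q(z)+\Big(1-\frac1\rho\Big)Q_\emptyset(z)\qquad\forall\,z\in\Lambda. \tag{7}
$$

*In particular, for every linear objective,*

$$
\omega(Q_\emptyset)-\omega(R_{\mathcal T})\ \ge\ \frac{\omega(Q_\emptyset)-\omega(Q)}{\rho}. \tag{8}
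$$

*(ii) For every pattern $\mathcal H$, there are a system $(P)$ conforming to $\mathcal H$ at all corners and an objective with $\omega(Q_\emptyset)>\omega(Q)$ such that, for every $\mathcal T$, (8) holds with equality for $\rho=\rho(\mathcal T,\mathcal H)$. Each term of this system is the unit cube cut by one linear inequality, and the cube is the smallest box containing it.*

*Proof.* (i) Let $x\in R_{\mathcal T}(z)$ and $c\in\mathbb R^n$, with $t,p,v,w$ as in (4). Let $\lambda$ be optimal in (6) for $\mathcal H_t$. For each $T\in\mathcal T$, equations (1) and (4) give vectors $y^{jT}\in Y_j(t)$, $j\in T$, with

$$
\sum_{j\in T}z_jy^{jT}\le w .
$$

By Lemma 1(i), we may assume that $y^{jT}_i=0$ unless $j\in A_i(t)$. Since $\varphi_j(p)\le p^Ty^{jT}$ for every $T\ni j$,

$$
\begin{aligned}
\sum_jz_j\varphi_j(p)&\le\sum_j\sum_{T\ni j}\lambda_{jT}\,z_j\,p^Ty^{jT}
=\sum_{i\in N}p_i\sum_{T\in\mathcal T}\ \sum_{j\in A_i(t)\cap T}\lambda_{jT}\,z_jy^{jT}_i\\
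&\le\sum_{i\in N}p_iw_i\sum_{T\in\mathcal T}\ \max_{j\in A_i(t)\cap T}\lambda_{jT}\ \le\ \rho\,p^Tw .
\end{aligned}
$$

Therefore

$$
c^Tx=c^Tv-p^Tw\le\frac1\rho\Big(c^Tv-\sum_jz_j\varphi_j(p)\Big)+\Big(1-\frac1\rho\Big)c^Tv .
$$

By (5), the last expression is the maximum of the objective $c$ over the right-hand side of (7). That set is compact and convex, so (7) follows. Thus every point of $R_{\mathcal T}$ is a convex combination, with weights $1/\rho$ and $1-1/\rho$, of a point of $Q$ and a point of $Q_\emptyset$. This gives (8).

(ii) Introduce two variables $x_A,x'_A$ for each $A\in\mathcal H$. Let every $B_j$ be the unit cube, and let $S_j$ be cut out by

$$
\sum_{A\in\mathcal H:\ j\in A}(x_A+x'_A)\ge1 .
$$

Each inequality has at least two variables, so all bounds are attained. The variables $x_A,x_A'$ occur only in the terms $j\in A$, so the system conforms to $\mathcal H$ at all corners. Maximize $-\sum_A(x_A+x'_A)$. Then $\omega(Q_\emptyset)=0$ and $\omega(Q)=-1$. Fix $\mathcal T$ and write $\rho=\rho(\mathcal T,\mathcal H)$. By (i), it suffices to find a point of $R_{\mathcal T}$ with objective value $-1/\rho$.

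The value $\rho$ is the optimum of the linear program

$$
\min\Big\{\gamma\ \Big|\ \sum_{T\ni j}\lambda_{jT}\ge1\ \ \forall j,\quad \mu_{AT}\ge\lambda_{jT}\ \ \forall j\in A\cap T,\quad \sum_T\mu_{AT}\le\gamma\ \ \forall A,\quad\lambda,\mu\ge0\Big\}.
$$

By duality there are non-negative numbers $\alpha_A$, $\beta_j$ and $f_{jAT}$, the last for $j\in A\cap T$, such that

$$
\sum_A\alpha_A=1,\qquad\sum_j\beta_j=\rho,\qquad\sum_{j\in A\cap T}f_{jAT}\le\alpha_A,\qquad F_{jT}:=\sum_{A\ni j}f_{jAT}\ge\beta_j\ \ (j\in T).
$$

Set $z_j=\beta_j/\rho$, $x_A=\alpha_A/\rho$ and $x'_A=0$, and call the resulting point $(\bar x,z)$. Its objective value is $-1/\rho$, and $\bar x$ lies in the cube.

Fix $T\in\mathcal T$. For $j\in T$ with $\beta_j>0$, let $x^j$ have entries $x^j_A=f_{jAT}/F_{jT}$ for $A\ni j$, and all other entries zero. Then $x^j\in S_j$ and $z_jx^j_A\le f_{jAT}/\rho$. For $j\in T$ with $\beta_j=0$, take any $x^j\in S_j$. For $j\notin T$, take $x^j=0$. It follows that $\sum_jz_jx^j\le\bar x$.

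Raising a coordinate of $x^j$ within $[0,1]$ preserves membership in $S_j$ and in $B_j$. We may therefore raise the $x^j$, one coordinate at a time, until $\sum_jz_jx^j=\bar x$. Hence $\bar x\in Q_T(z)$. As $T$ was arbitrary, $(\bar x,z)\in R_{\mathcal T}$. □

Thus, for a given pattern, arbitrary convex terms are no worse than single covering inequalities. The theorem also identifies the families $\mathcal T$ that are always exact.

**Corollary 3.** *The equality $R_{\mathcal T}=Q$ holds for every system conforming to $\mathcal H$ at all corners if and only if each connected component of the hypergraph $\mathcal H$ is contained in a member of $\mathcal T$.*

*Proof.* By Theorem 3, the first property is equivalent to $\rho(\mathcal T,\mathcal H)=1$. Put $\lambda_{jT}=0$ for $j\notin T$, so that $\lambda_j=(\lambda_{jT})_T$ is a probability vector. The sum in (6) for $A$ equals one exactly when the vectors $\lambda_j$, $j\in A$, coincide. So the value one is attained exactly when $\lambda_j$ can be chosen constant on each component. In that case, any $T$ in the support of the common vector contains the component. Conversely, if some $T$ contains the component, put all the mass on $T$. □

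### 4.2. Groups of a fixed size

**Corollary 4.** *Let $1\le r,\Delta\le k$. Let $\mathcal T$ consist of all $r$-element subsets of $\mathcal J$, and suppose that $|A_i(t)|\le\Delta$ for all $i$ and $t$. Then (7) and (8) hold with*

$$
\rho=\frac kr\left(1-\binom{k-\Delta}{r}\Big/\binom kr\right).
$$

*For each triple $(k,r,\Delta)$, no smaller constant is valid for all such systems.*

*Proof.* Let $\mathcal H$ consist of all $\Delta$-element subsets of $\mathcal J$. The objective in (6) is convex in $\lambda$ and invariant under permutations of $\mathcal J$. Averaging an optimal solution over all permutations shows that $\lambda_{jT}=1/\binom{k-1}{r-1}$ is optimal. Each $A\in\mathcal H$ meets $\binom kr-\binom{k-\Delta}r$ members of $\mathcal T$. This gives the formula, and Theorem 3 gives both assertions. □

For $r=1$, the constant is $\Delta$. In particular, if all hypotheses on the two convex terms in Theorem 1 are removed, $R$ still closes at least half of the gap, and one half is best possible.

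For $\Delta=2$ the constant is $2-\frac{r-1}{k-1}$, and for $\Delta=k$ it is $k/r$. For fixed $r$ and $\Delta$, it tends to $\Delta$ as $k\to\infty$. So in the worst case, groups of bounded size are asymptotically no better than single terms.

## 5. Intersecting individual hulls: arbitrary logical relations

We now allow several constraints to be active at once. Let $B$ be a common box, and let $S_j=\{x\in B\mid g_j(x)\le0\}\neq\emptyset$, where $g_j$ is continuous, convex and isotone with signs $\sigma_{ji}$. For a non-empty set $Z\subseteq\{0,1\}^{\mathcal J}$, define

$$
\begin{aligned}
Q^Z&=\operatorname{conv}\{(x,\zeta)\in B\times Z\mid x\in S_j\text{ whenever }\zeta_j=1\},\\
R^Z&=\{(x,z)\mid z\in\operatorname{conv}Z,\ \ x\in z_jS_j+(1-z_j)B\ \ \forall j\}.
\end{aligned}
$$

Clearly $Q^Z\subseteq R^Z$.

**Definition 3.** *The signs are* compatible *with $Z$ if $\sigma_{ji}\sigma_{mi}\ge0$ for all $i$ whenever some $\zeta\in Z$ has $\zeta_j=\zeta_m=1$. A* ladder *is a sequence $j_1,\dots,j_s$ in $\mathcal J$ such that, for each $a\le s$, some $\zeta^a\in Z$ has $\zeta^a_{j_a}=1$ and $\zeta^a_{j_b}=0$ for all $b<a$. Let $\tau$ be the greatest length of a ladder whose members all have the same non-zero sign in one common variable, with $\tau=1$ if there is no such ladder.*

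**Theorem 4.** *If the signs are compatible with $Z$, then*

$$
R^Z(z)\subseteq\frac1\tau\,Q^Z(z)+\Big(1-\frac1\tau\Big)B\qquad\forall\,z\in\operatorname{conv}Z. \tag{9}
$$

*For every $Z$ and every compatible choice of signs, no constant $\tau'\in[1,\tau)$ can replace $\tau$ for all affine functions on $[0,1]^n$ having the prescribed weak monotonicities.*

*Proof.* Let $x\in R^Z(z)$, and write $z=\sum_\zeta\pi_\zeta\zeta$ as a convex combination of points of $Z$ with positive weights. Given $c$, choose $t$ and $p$ as in Section 3.1. Let $v$ be the corresponding vertex of $B$, and let $w$ be the slack of $x$. For each $j$ with $z_j>0$, there is $y^j\in Y_j(t)$ with $y^j\le w/z_j$. By (3) and Lemma 1(i), we may assume that $y^j_i=0$ unless $\sigma_{ji}=t_i$.

For each $\zeta$ in the combination, let $y^\zeta$ be the componentwise maximum of the $y^j$ with $\zeta_j=1$, or zero if there are none. Let $x^\zeta\in B$ have slack $y^\zeta$. Suppose that $\zeta_j=1$ and $y^\zeta_i>y^j_i$. Then some $m$ with $\zeta_m=1$ has $\sigma_{mi}=t_i$. Compatibility gives $\sigma_{ji}\in\{0,t_i\}$, so the additional slack does not increase $g_j$. Hence $x^\zeta\in S_j$ whenever $\zeta_j=1$, and

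$$
\bar x:=\sum_\zeta\pi_\zeta x^\zeta\in Q^Z(z).
$$

Fix $i$, and order the indices $j$ with $\sigma_{ji}=t_i$ and $z_j>0$ by non-decreasing $z_j$. Assign each $\zeta$ to the first of these indices with $\zeta_j=1$. If there is none, then $y_i^\zeta=0$. If $\zeta$ is assigned to $j$, then $y^\zeta_i\le w_i/z_j$. The total weight assigned to $j$ is at most $z_j$. The indices that receive some $\zeta$, taken in this order, form a ladder, so there are at most $\tau$ of them. Thus

$$
\sum_\zeta\pi_\zeta y^\zeta_i\le\tau w_i .
$$

It follows that $c^T\bar x\ge c^Tv-\tau p^Tw$, that is, $c^Tx\le\frac1\tau c^T\bar x+(1-\frac1\tau)c^Tv$. Since $c$ is arbitrary and the right-hand side of (9) is compact and convex, (9) holds.

For sharpness, assume $\tau\ge2$. Take a ladder $j_1,\dots,j_\tau$ with witnesses $\zeta^1,\dots,\zeta^\tau$ and a common sign in variable $i$. After reflecting $x_i$ if necessary, this sign is $-1$. For $\varepsilon\in(0,1)$, let $\pi_a$ be proportional to $\varepsilon^{\tau-a}$ with $\sum_a\pi_a=1$, and put $z=\sum_a\pi_a\zeta^a$. Then

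$$
\pi_b\le z_{j_b}\le\pi_1+\dots+\pi_b .
$$

Set $h_b=\pi_1/z_{j_b}\in(0,1]$ and $g_{j_b}(x)=h_b-x_i$, and let all other functions be zero. The point $\pi_1e_i=z_{j_b}h_be_i$ belongs to $R^Z(z)$.

Now express any $(x',z)\in Q^Z$ as a convex combination of feasible points. Those with $\zeta_{j_b}=1$ and $\zeta_{j_a}=0$ for all $a<b$ have $x_i\ge h_b$. Their total weight is at least $z_{j_b}-\sum_{a<b}z_{j_a}$, and these classes are disjoint for different $b$. Hence

$$
x'_i\ge\pi_1\sum_{b=1}^\tau\Big(1-\sum_{a<b}\frac{z_{j_a}}{z_{j_b}}\Big)=\pi_1\big(\tau-O(\varepsilon)\big).
$$

For $\tau'<\tau$ and small $\varepsilon$, every point of $\frac1{\tau'}Q^Z(z)+(1-\frac1{\tau'})B$ therefore has $i$-th coordinate greater than $\pi_1$. So this set does not contain $\pi_1e_i$. □

**Observation 3.** For compatible signs, Theorem 4 gives $Q^Z=R^Z$ whenever any two constraints with the same non-zero sign in some variable have equal indicators on $Z$. For a common box, this covers both Theorem 1 and the case of several constraints with matching monotonicity under one indicator [2, Observation 2].

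**Example 2.** Compatibility cannot be dropped. Take the functions of Example 1 with $Z=\{(0,0),(1,1)\}$ and $z=(\frac12,\frac12)$. Since $(1,1)\in S_1$ and $(1,0)\in S_2$, the point $(1,\frac12)$ lies in $R^Z(z)$. On the other hand, $x_1\le\frac12$ on $S_1\cap S_2$, so $x_1\le\frac34$ on $Q^Z(z)$. Thus (9) fails for every finite constant.

## 6. Conclusions

For mutually exclusive compact convex terms in boxes, separate convexification is exact precisely when no two terms are blocked in the same coordinate at the same corner. When it is not exact, the sets of competing terms determine the worst-case loss through the linear program (6), for any grouping of the terms.

Three questions remain. For groups of two or more terms, we have an exactness criterion for patterns (Corollary 3) but not for individual instances. The proof of necessity in Theorem 2 moves along coordinate directions, and it does not extend as it stands to polytopes other than boxes. Finally, we have made no computational experiments, so we do not know whether choosing groups by (6) pays off inside a solver.
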